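\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\mpb}{\ensuremath{\mathsf{MPB}}}
\newcommand{\hcbp}{\ensuremath{\mathsf{HCBP}}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\prof}{\mathcal{A}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\ALG}{\mathit{ALG}}
\newcommand{\E}{\mathbb{E}}

\title{Maxmin Participatory Budgeting:\\ A Three-Voter Proof of the Strategy-Proofness Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Participatory Budgeting (PB) lets voters decide which projects a common budget should pay for. Maxmin Participatory Budgeting (\mpb) seeks an affordable set of indivisible projects that serves the worst-off voter as well as possible. Sreedurga, Bhardwaj, and Narahari proved that deterministic, exhaustive, strategy-proof algorithms cannot approximate \mpb{} within a factor better than $2/3$, even with unit costs and knapsack votes. Our study of their work has two parts: (1) strategic (2) computational. In the first part, we prove this theorem in a few lines, using three voters, three projects, and a budget of two. The proof does not use exhaustiveness, and it replaces $2/3$ by $0$. Iterating the same argument excludes every positive constant factor for randomized algorithms that are strategy-proof in expectation, when the instance size is unrestricted. In the second part, we shorten the proofs of their pseudo-polynomial time and scalable-limit theorems for constantly many distinct votes, and of their LP-rounding guarantees.
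\end{abstract}

\section{Introduction}

In participatory budgeting (PB), a community spends a limited budget according to the votes of its members. We consider indivisible PB with approval votes: a project is funded in full or not at all, and every voter names the projects she likes. Her utility is the money spent on those projects. The egalitarian objective for this setting, Maxmin Participatory Budgeting (\mpb), is to maximize the smallest utility.

An egalitarian objective gives voters a reason to appear neglected. For example, suppose a town can afford any two of a clinic, a library, and a park. All three of its residents want the clinic. The second also wants the library, and the third also wants the park. If the second resident asks only for the library, the town can serve everyone only by building the clinic and the library, which is all she wanted. The third resident has the same option with the park. To keep both honest, the town would have to build all three projects. This example is the whole of our main proof.

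{\bf Contributions and Outline}. \citet{sbn} introduced \mpb{} and studied its complexity, approximability, and axiomatic properties. They do not single out one main theorem. We take it to be their impossibility result (Theorem~5 in the arXiv version, whose numbering we follow): the approximation guarantee of a deterministic, exhaustive, strategy-proof algorithm is at most $2/3$, even with unit costs and knapsack votes. Their proof follows a method of \citet{pt} and \citet{ckm}. It runs the algorithm on two disjoint votes, replaces one vote by the outcome, and estimates the new optimum by constructing a balanced set. The thesis of \citet{thesis} also formulates the bound for exhaustive algorithms.

The manipulation in our example is well known as Hylland free riding (see \citealp{peters}). It has been used against particular multi-winner rules, including Chamberlin--Courant \citep{ls}, and against the egalitarian rule of divisible PB \citep{abm}. The closest general result is the incompatibility of proportionality and strategy-proofness due to \citet{peters}. He notes that it also holds for \emph{disjoint diversity}, an axiom implied by any positive guarantee for \mpb. Hence, for exhaustive algorithms, the bound $0$ can already be deduced from his base case, a computer-discovered argument through fourteen profiles and an auxiliary lemma. A pattern of votes like ours, with one shared project that a manipulator drops, also occurs within a construction of \citet[Theorem~4(1)]{alv} concerning average fair share in divisible PB.

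We therefore do not claim the manipulation as new. Our contribution is to observe that making it available to two voters at the same profile proves the theorem directly, with no estimate and no use of exhaustiveness. We know of no shorter proof.

In the first part (Section~\ref{sec:sp}), we give this proof. We then discuss exhaustive algorithms with only two voters, and randomized algorithms on large instances. In the second part (Section~\ref{sec:comp}), which is independent of the first, we shorten the proofs of the principal algorithmic results of \citet{sbn}. We do not revisit their hardness reductions or their axiomatic analysis. None of our proofs relies on a cited result.

\section{Notations}

An instance consists of voters $N=\{1,\ldots,n\}$, projects $P=\{p_1,\ldots,p_m\}$ with positive integer costs $c(p)$, a positive integer budget $b$, and a profile $\prof=(A_1,\ldots,A_n)$ of approval votes $A_i\subseteq P$. We write $c(S)=\sum_{p\in S}c(p)$ and call $S$ \emph{feasible} if $c(S)\le b$. A \emph{knapsack vote} is a vote that is itself feasible. The utility of voter $i$ is $u_i(S)=c(S\cap A_i)$.

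A \textbf{PB algorithm} $\GG$ assigns one feasible set to each instance. It is deterministic unless stated otherwise. When only the votes vary, we write its outcome as $\GG(\prof)$.

\begin{definition}[Maxmin Participatory Budgeting]
For an instance and a PB algorithm $\GG$, let
\[
\OPT=\max_{S:\,c(S)\le b}\ \min_{i\in N}u_i(S),
\qquad
\ALG=\min_{i\in N}u_i(\GG(\prof)).
\]
The algorithm has \textbf{approximation guarantee} $\alpha$ for \mpb{} on a family of instances if $\ALG\ge\alpha\cdot\OPT$ throughout the family.
\end{definition}

\section{Maxmin PB: Strategic Results}\label{sec:sp}

We begin with the main theorem. The two subsections after it are supplements and play no role in its proof.

\subsection{Bound for Deterministic Algorithms}

\begin{definition}[Strategy-proofness]
A PB algorithm $\GG$ is strategy-proof if, for every instance, voter $i$, and report $T\subseteq P$,
\[
c\bigl(A_i\cap\GG(\prof)\bigr)\ \ge\ c\bigl(A_i\cap\GG(T,\prof_{-i})\bigr),
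\]
where $(T,\prof_{-i})$ is the profile $\prof$ with $A_i$ replaced by $T$.
\end{definition}

In particular, if some report gets all of a voter's approved projects funded, then so does her truthful report.

\begin{theorem}\label{thm:main}
For every deterministic strategy-proof PB algorithm, there is an instance with three voters, three unit-cost projects, budget $2$, and only knapsack votes on which $\ALG=0$ and $\OPT=1$.
\end{theorem}

\begin{proof}
Consider the profiles
\begin{align*}
\prof   &=(\{p_1\},\ \{p_1,p_2\},\ \{p_1,p_3\}),\\
\prof'  &=(\{p_1\},\ \{p_2\},\ \{p_1,p_3\}),\\
\prof'' &=(\{p_1\},\ \{p_1,p_2\},\ \{p_3\}).
\end{align*}
Because of the singleton votes, the only feasible set with positive minimum utility is $\{p_1,p_2\}$ at $\prof'$ and $\{p_1,p_3\}$ at $\prof''$, and $\OPT=1$ at both. We are done unless the algorithm $\GG$ returns these two sets. If it does, then at $\prof$ voter $2$ can get her whole vote funded by reporting $\{p_2\}$, and voter $3$ can do so by reporting $\{p_3\}$. Strategy-proofness forces $\GG(\prof)\supseteq\{p_1,p_2,p_3\}$, which exceeds the budget.
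\end{proof}

Thus no deterministic strategy-proof algorithm, exhaustive or not, has a positive guarantee on instances with unit costs and knapsack votes. This contains Theorem~5 of \citet{sbn}. The only misreports used are nonempty subsets of true votes, so the proof also applies when the algorithm accepts only knapsack votes.

\subsection{Exhaustive Algorithms with Two Voters}

The theorem of \citet{sbn} does not restrict the number of voters, but its proof happens to use only two. This feature can also be retained with a short proof. The following is their own argument, run on a small instance with an odd budget.

\begin{definition}[Exhaustiveness]
A PB algorithm is exhaustive if its outcome is always an inclusion-maximal feasible set.
\end{definition}

\begin{proposition}
For every deterministic, exhaustive, strategy-proof PB algorithm, there is an instance with two voters, unit costs, and only knapsack votes on which $\ALG=1$ and $\OPT=2$.
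\end{proposition}

\begin{proof}
Take four projects, $b=3$, and the votes $\{p_1,p_2\}$ and $\{p_3,p_4\}$. The outcome $S$ omits exactly one project. After renaming voters and projects, $S=\{p_2,p_3,p_4\}$. At the profile $(\{p_1,p_2\},S)$, voter $2$ can obtain $S$ by reporting $\{p_3,p_4\}$, so the outcome is again $S$ and $\ALG=1$. The set $\{p_1,p_2,p_3\}$ gives both voters utility $2$, the most that voter $1$ can get.
\end{proof}

\subsection{Bound for Randomized Algorithms}

One may ask whether Theorem~\ref{thm:main} is only a rounding effect of a very small budget. Repeating the manipulation along a chain of voters shows that it is not.

A \emph{randomized} PB algorithm returns a distribution over feasible sets. It is \emph{strategy-proof in expectation} if the inequality defining strategy-proofness holds with expectations on both sides.

\begin{theorem}\label{thm:random}
Let $k\ge2$ and $t\ge1$ be integers, and let $\GG$ be strategy-proof in expectation. There is an instance with $k(k-1)+1$ voters, unit costs, budget $kt$, and only knapsack votes on which $\OPT=t$ and some voter has expected utility at most $2t/k$.
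\end{theorem}

\begin{proof}
Give each voter her own block of $t$ projects. Arrange the voters in $k$ rows of length $k$ that share their first voter and are otherwise disjoint. In the profile $\prof$, the $j$th voter of a row approves the first $j$ blocks of that row. The expected spending at $\prof$ is at most $kt$, so in some row the unshared blocks together receive at most $t$ in expectation. Let $B_1,\ldots,B_k$ be the blocks of this row and let $Z_j=B_1\cup\cdots\cup B_j$. Then
\begin{equation}\label{eq:row}
\E\,|\GG(\prof)\cap Z_k|\le 2t.
\end{equation}

For $1\le j\le k$, obtain $\prof^j$ from $\prof$ by letting the voters in positions $j+1,\ldots,k$ of this row approve only their own blocks. Thus $\prof^k=\prof$. Each $\prof^j$ consists of knapsack votes and has $\OPT=t$: the feasible set $Z_k$ contains a whole block of every vote, and the shared voter approves only $B_1$.

Let $\gamma$ be the least expected utility of any voter in any of these $k$ instances, measured by her vote in that instance. Put $U_j=\E\,|\GG(\prof^j)\cap Z_j|$, so that $U_1\ge\gamma$. For $j\ge2$, the $j$th voter of the row approves $Z_j$ in $\prof^j$ and can reach $\prof^{j-1}$ by reporting $B_j$. Hence
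\[
U_j\ \ge\ \E\,|\GG(\prof^{j-1})\cap Z_j|
\ =\ U_{j-1}+\E\,|\GG(\prof^{j-1})\cap B_j|
\ \ge\ U_{j-1}+\gamma .
\]
Together with \eqref{eq:row}, this gives $k\gamma\le U_k\le2t$.
\end{proof}

Consequently, there are no constants $\alpha>0$ and $\beta\ge0$ for which such an algorithm always gives every voter expected utility at least $\alpha\cdot\OPT-\beta$. To see this, choose $k>2/\alpha$ and then $t>\beta/(\alpha-2/k)$.

\section{Maxmin PB: Computational Results}\label{sec:comp}

We now turn to the positive results of \citet{sbn}. The algorithms and the underlying ideas in this section are theirs, and only the analysis is shortened.

\subsection{Constant Number of Distinct Votes}

Let $\hat n$ be the number of distinct votes and let $g=\gcd(c(p_1),\ldots,c(p_m),b)$.

\begin{definition}[Scalable Limit]
The scalable limit of an instance is $\delta=\max_{p\in P}c(p)/g$.
\end{definition}

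Theorem~3 of \citet{sbn} is proved by dynamic programming, while their Theorem~4 invokes a fixed-parameter algorithm for integer programming. Counting the states of the usual knapsack dynamic program proves both statements.\footnote{The integer programming route also yields an exponent independent of $\hat n$. This is not part of the stated theorem, and we do not recover it.}

\begin{theorem}
With $L=\min(b/g,\,m\delta)$, \mpb{} can be solved in time $(L+1)^{\hat n+1}$ times a polynomial in the input length. This is pseudo-polynomial if $\hat n$ is constant, and polynomial if $\delta$ is also constant.
\end{theorem}

\begin{proof}
Let $A_1,\ldots,A_{\hat n}$ be the distinct votes, and put
\[
\sigma(S)=\tfrac1g\bigl(c(S),\,c(S\cap A_1),\ldots,c(S\cap A_{\hat n})\bigr).
\]
Let $R_j$ be the set of vectors $\sigma(S)$ over feasible $S\subseteq\{p_1,\ldots,p_j\}$. Then $R_j\subseteq\{0,\ldots,L\}^{\hat n+1}$. We have $R_0=\{0\}$, and $R_j$ consists of those vectors of $R_{j-1}\cup(R_{j-1}+\sigma(\{p_j\}))$ whose first coordinate is at most $b/g$. Compute $R_1,\ldots,R_m$ in turn, storing one set $S$ for each vector. Return a set stored for $R_m$ with the largest minimum utility.
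\end{proof}

\subsection{The LP-Rounding Algorithm}

The linear relaxation of \mpb{} maximizes $q$ subject to
\[
q\le\sum_{p\in A_i}c(p)x_p\quad(i\in N),\qquad
\sum_{p\in P}c(p)x_p\le b,\qquad
0\le x_p\le1\quad(p\in P).
\]

\begin{definition}[Ordered-Fill and Ordered-Relax]
An ordered-fill algorithm returns the longest feasible prefix of an ordering of $P$. \textsc{Ordered-Relax} is the ordered-fill algorithm that takes an optimal solution $(q^*,x^*)$ of the relaxation and orders the projects by non-increasing $c(p)x^*_p$.
\end{definition}

Let $l_o$ and $h_o$ be the smallest and largest cardinalities of an ordered-fill outcome. An instance has the \emph{High Cardinality Budget Property} (\hcbp) if $|A_i|<l_o$ for all $i$. Any $j$ projects cost at least as much as the $j$ cheapest and at most as much as the $j$ costliest. Hence ordering by non-increasing cost attains $l_o$ and ordering by non-decreasing cost attains $h_o$. So both can be computed by sorting, which is Lemma~2 of \citet{sbn}.

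The next proof compares selected with unselected projects, as theirs does and as \citet{ckm} do for minimax approval voting. A single threshold replaces the averaging and the subsequent algebra.

\begin{theorem}\label{thm:lp}
The outcome $S$ of \textsc{Ordered-Relax} satisfies:
\begin{enumerate}
\item[(a)] $|S\setminus A_i|\,(\OPT-u_i(S))\le|A_i\setminus S|\,(b-\OPT)$ for every voter $i$;
\item[(b)] $\ALG\ge\OPT-(1-1/h_o)(b-\OPT)$ if the instance has \hcbp.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{(a)} Put $w(T)=\sum_{p\in T}c(p)x_p^*$. Then $w(T)\le c(T)$, $w(P)\le b$, and $w(A_i)\ge q^*\ge\OPT$. By the choice of ordering, there is a $\tau\ge0$ such that $c(p)x_p^*\ge\tau$ inside $S$ and $c(p)x_p^*\le\tau$ outside $S$. Therefore
\begin{align*}
\OPT-u_i(S)&\le w(A_i)-w(A_i\cap S)\le\tau\,|A_i\setminus S|,\\
b-\OPT&\ge w(P)-w(A_i)\ge\tau\,|S\setminus A_i|.
\end{align*}
Multiplying the first line by $|S\setminus A_i|$ and the second by $|A_i\setminus S|$ gives (a).

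\textbf{(b)} Under \hcbp{} we have $|A_i|<|S|$, so $|A_i\setminus S|<|S\setminus A_i|\le h_o$. Thus $|A_i\setminus S|/|S\setminus A_i|\le1-1/h_o$. Since $b-\OPT\ge0$, applying (a) to a worst-off voter gives (b).
\end{proof}

For a worst-off voter, dividing (a) by $|S\setminus A_i|$ gives Lemma~1 of \citet{sbn}, whose bound is defined when this number is nonzero. Part~(b) rearranges to $b-\ALG\le(2-1/h_o)(b-\OPT)$. This is their Theorem~8 on the maximum disutility $\max_i(b-u_i(S))$, since the relaxation for that objective has the same optimal vectors $x^*$.

\section{Summary and Future Directions}

Three profiles on three projects show that deterministic strategy-proof algorithms have no positive approximation guarantee for \mpb, even with unit costs and knapsack votes. This proves the $2/3$ bound of \citet{sbn} in a stronger form. Repeating the manipulation along a chain excludes positive constant guarantees for randomized algorithms that are strategy-proof in expectation, on instances of unrestricted size. On the computational side, one count of states and one threshold recover the algorithmic statements considered above.

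For $n=k(k-1)+1$ voters, Theorem~\ref{thm:random} bounds the guarantee of such randomized algorithms by $O(1/\sqrt n)$. We have not determined whether this order is tight. It would also be useful to identify restrictions on the votes under which constant guarantees become possible.

\end{document}
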